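# Unbiased Context Guessing in Counterfactual Data Augmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual data augmentation is meant to make a representation ignore a spurious context. If the context is hidden and the augmenter replaces it by its most likely value, this can fail. We ask for which causal models the guess does no harm, however the contexts are distributed. Among additive models, these are exactly the ones with log-concave noise. In general, a cyclic form of counterfactual stability is sufficient. For invertible mechanisms it is also necessary, once the input may carry a second, independent, additive log-concave field. We then solve this condition for arbitrary groups of edits: the edits must commute in distribution, and the likelihood must be log-concave in an additive parameter. The key step is that every convex function on a group factors through its abelianization.

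## 1 Introduction

A predictor that relies on a spurious feature can fail when the distribution of that feature shifts. Counterfactual invariance expresses the requirement that it should not rely on it [Veitch et al., 2021]. Counterfactual data augmentation (CDA) pursues this requirement by rewriting each input as it would have appeared in other contexts [Kaushik et al., 2020]. Wang and Veitch [2022] show that augmentation can deliver invariance when it enumerates all potential outcomes. Other analyses treat incomplete edits [Joshi and He, 2021], confounding [Reddy et al., 2023] and inaccurate generators [Feder et al., 2023].

Mouli, Zhou and Ribeiro [2022] identify a failure that remains even with a perfect generator. A *context-guessing machine* first commits to the most likely context of an input and only then rewrites it. They prove that the resulting invariance is never stronger than the desired one, and give a linear model in which it is strictly weaker. Their remedy is to stop guessing. This leaves open which property of the model causes the bias, and we know of no later work that determines it.

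We call a model *guess-safe* if guessing yields full counterfactual invariance for every distribution of contexts. Our results are as follows.

- One family of likelihood inequalities implies guess-safety. For invertible models, it characterizes the safety that survives the addition of an independent additive log-concave field (Theorem 1).
- An additive model is guess-safe if and only if its noise is log-concave (Theorem 2). With Gaussian or Laplace noise there is no bias, however often the machine guesses wrongly.
- For an arbitrary group of edits, the inequalities hold only when the likelihood has additive log-concave form (Theorem 3). Edits that do not commute in distribution are therefore a second source of bias. This bias can be invisible in every pair of contexts (Proposition 4).

Our inequalities are an instance of cyclical monotonicity [Rockafellar, 1966; Rochet, 1987]. For two contexts they are the non-strict form of the counterfactual stability of Oberst and Sontag [2019]. For two additive contexts they express the classical link between log-concavity and monotone likelihood ratios [Lehmann and Romano, 2005]. Group transformation models for counterfactuals appear in Dance and Bloem-Reddy [2024], and convexity on groups in Borwein and Giladi [2015]. The closest precedent for our algebraic lemma is the theorem of Polymath [2018] that homogeneous length functions vanish on commutators. We compare the two in Section 4.

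## 2 Counterfactual Invariance and Guessed Contexts

We first put the definitions of Mouli et al. [2022] in a form that covers both discrete and continuous inputs. All spaces are standard Borel and all maps are measurable.

**Structural causal model.** A *model* $M$ consists of a set of contexts, a mechanism $f_z:\mathcal U\to\mathcal X$ for each context $z$, and a noise law $\mu$ on $\mathcal U$. A *prior* $p$ is a distribution on contexts with finite support $S$. The input is
$$X=f_Z(U),\qquad Z\sim p,\quad U\sim\mu,\quad Z\text{ independent of }U .$$
We call a value $u$ an *individual*, and the inputs $f_z(u)$, $z\in S$, its *counterfactuals*. The model is *invertible* if every $f_z$ is a bijection.

**Context-guessing machine.** Let $q_z$ be the density of $f_z(U)$ with respect to a measure that dominates the finitely many laws in question. Then $0<q_z(f_z(u))<\infty$ for almost every $u$. The machine guesses
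$$\hat z(x)=\operatorname*{argmax}_{z\in S}\ p(z)\,q_z(x),$$
with ties broken by an arbitrary fixed order on $S$. It draws $\hat U\sim P(U\mid X,Z=\hat z(X))$ and outputs $f_z(\hat U)$ for each $z\in S$.

**Definition 1 (Invariance).** A representation $\Gamma:\mathcal X\to\mathbb R^k$ is *counterfactual-invariant* if it is constant on the counterfactuals of almost every individual. It is *Guess-CDA-invariant* if $\Gamma(X)=\Gamma(f_z(\hat U))$ almost surely for every $z\in S$.

**Definition 2 (Guess-safety).** A prior is *safe* if every Guess-CDA-invariant representation is counterfactual-invariant. A model is *guess-safe* if all its priors are safe.

We quantify over priors because the frequency of a spurious context is exactly what changes between datasets.

**Inputs with several fields.** The *concatenation* $M\otimes M'$ has contexts $(z,z')$, noise law $\mu\otimes\mu'$ and input $(f_z(u),f'_{z'}(u'))$. Its priors are arbitrary, so one hidden context may drive both fields.

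## 3 Example: Individuals That the Machine Erases

Call an individual $u$ *recognized* if $\hat z(f_z(u))=z$ for at least one $z\in S$, and *erased* otherwise. The bias comes entirely from erased individuals.

**Lemma 1.** *A representation is Guess-CDA-invariant if and only if it is constant on the counterfactuals of almost every recognized individual.*

The proof is in Appendix A.1. The lemma separates the two examples of Mouli et al. [2022].

**Product reviews.** In their first example, a sarcastic reviewer writes positively about a disliked product and neutrally about a liked one. The machine misreads the positive review. But it reads the neutral review correctly, and rewrites it as a positive one. The sarcastic reviewer is thus recognized. The bias in this example disappears when inputs of every type are augmented.

**A linear model.** In their second example, $X=Z+2U$ and $Z$ is uniform on $\{-1,1\}$.

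| $u$ | $\mu(u)$ | input if $Z=-1$ | guess | input if $Z=1$ | guess | status |
|---|---|---|---|---|---|---|
| $-1$ | 0.4 | $-3$ | $-1$ | $-1$ | $1$ | recognized |
| $0$ | 0.2 | $-1$ | $1$ | $1$ | $-1$ | erased |
| $1$ | 0.4 | $1$ | $-1$ | $3$ | $1$ | recognized |

*Table 1: The middle individual is misread in both contexts, so nothing links the inputs $-1$ and $1$.*

Now change the masses to $(0.3,0.4,0.3)$. The machine's accuracy falls from $0.8$ to $0.7$, yet nobody is erased and the bias is gone. Accuracy therefore does not decide safety.

## 4 CDA by a Safe Context-Guessing Machine

For an erased individual, the map from true context to guessed context has no fixed point, so it has a cycle. The following condition rules such cycles out. Indices are taken modulo $n$.

**Definition 3 (Cyclic stability).** A model is *cyclically stable* if, for all $n\ge2$ and all contexts $z_1,\dots,z_n$, almost every $u$ satisfies
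$$\prod_{i=1}^n q_{z_{i+1}}(f_{z_i}(u))\ \le\ \prod_{i=1}^n q_{z_i}(f_{z_i}(u)).\tag{1}$$

It suffices to check distinct contexts, since a closed walk decomposes into simple cycles.

An *additive model* is one of the form $X=Z+U$ with contexts in $\mathbb R^d$. We require the density $\rho$ of $U$ to be positive and continuous on an open convex set, and zero elsewhere.

**Theorem 1 (Criterion for safety).**

*(a) Cyclically stable models are guess-safe, and their concatenations are cyclically stable.*

*(b) Let $M$ be invertible and not cyclically stable. Then $M\otimes M'$ is not guess-safe for some additive model $M'$ whose noise is uniform on a bounded convex set.*

The proof is in Appendix A.2. A violation of (1) erases some individuals under a suitable prior. This need not cause bias, because other individuals may supply the missing links. The second field in (b) removes those alternative links.

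**Theorem 2 (Additive models).** *An additive model is cyclically stable, and hence guess-safe, if $\rho$ is log-concave. Otherwise some prior on two contexts is unsafe. The same holds on $\mathbb Z$ for mass functions whose support is an interval.*

The proof is in Appendix A.3. After relabeling, Table 1 is the integer case with $0.2^2<0.4\cdot0.4$.

The field $M'$ in Theorem 1(b) is itself guess-safe. So the invertible cyclically stable models form the *largest* class of invertible guess-safe models that contains the additive log-concave models and is closed under concatenation.

**Groups of edits.** Many augmentations can be composed and undone. Let $G$ be any group of bijections of $\mathcal X$ that preserve the null sets of $\mu$. The *group model* has the elements of $G$ as contexts, with $f_g(u)=gu$. The log-likelihood of context $g$ at input $x$ is
$$L_x(g)=\log\frac{d(g_*\mu)}{d\mu}(x).$$
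We assume no topology on $G$ and no regularity of $\mu$.

**Theorem 3 (Group models).** *For a group model $M$, the following are equivalent.*

1. *$M\otimes M'$ is guess-safe for every additive log-concave model $M'$.*
2. *$M$ is cyclically stable.*
3. *Every finitely generated subgroup $H\le G$ has a homomorphism $\alpha:H\to\mathbb Z^r$, for some $r\ge0$, with the following property. For almost every $x$, there is a concave $\psi_x:\mathbb R^r\to\mathbb R$ such that $L_x(h)=\psi_x(\alpha(h))$ for all $h\in H$.*

*In particular, these conditions force $ghU$ and $hgU$ to have the same law for all $g,h\in G$.*

We prove the theorem in Appendix A.5. First we turn (1) into Jensen's inequality for $-L_x$ on the group. Then we apply the following lemma, proved in Appendix A.4.

**Lemma 2 (Convex functions on groups).** *Let $G$ be a group and let $F:G\to\mathbb R$ satisfy*
$$2F(g)\le F(gh)+F(gh'^{-1})\qquad\text{for all }g\text{ and all conjugate }h,h'.\tag{2}$$
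*Then $F$ is constant on each coset of the commutator subgroup $[G,G]$.*

Homogeneous length functions satisfy (2), by Lemmas 2.8 and 2.10 of Polymath [2018]. Lemma 2 therefore contains their theorem that such functions vanish on commutators. Their random-walk proof uses the linear growth supplied by the triangle inequality. A log-likelihood has no such growth bound, so we need a different argument.

The next result shows that noncommuting edits cause bias without any second field. It also shows that no bounded number of contexts suffices to test cyclic stability.

**Proposition 4 (Noncommuting edits).**

*(a) Let $U$ have any positive continuous density on $\mathbb R^d$. The group model of contrast and brightness edits $u\mapsto au+b$, $a>0$, is not guess-safe. For $d\ge2$, neither is the group model of rigid motions.*

*(b) There is a model with standard Gaussian noise and finitely many affine mechanisms in which every prior on two contexts is safe, but the uniform prior is not.*

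*(c) For every $n\ge2$, there is a group model that satisfies (1) for all cycles of length at most $n$ but is not cyclically stable.*

The proof is in Appendix A.6.

Any bias can be amplified. Suppose a Guess-CDA-invariant $\Gamma$ is nonconstant on the counterfactuals of a fraction $\beta>0$ of individuals. Concatenate $N$ copies of the model, with the product prior and lexicographic tie-breaking. By Lemma 1, $(\Gamma,\dots,\Gamma)$ is still Guess-CDA-invariant, and the fraction becomes $1-(1-\beta)^N$.

## 5 Solution

The criterion gives two ways to keep a single guess per input.

**Ignore the prior.** Student-$t$ noise is not log-concave, so it is not guess-safe. However, suppose $\rho$ is positive and strictly quasi-concave, as the Student-$t$ density is, and let the machine maximize $q_z(x)$ instead. An erased individual would give a cycle with $\rho(u+z_i-z_{i+1})\ge\rho(u)$ for all $i$. These points differ from $u$ and average to $u$, which contradicts strict quasi-concavity. The proof of Lemma 1 also applies to this rule, so it is unbiased under every prior.

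**Check for Gumbel-max form.** On a finite input space, the Gumbel-max model of Oberst and Sontag [2019] sets $f_z(u)=\operatorname{argmax}_x\{\log q_z(x)+u_x\}$. With $x_i=f_{z_i}(u)$ we have
$$\log q_{z_{i+1}}(x_i)+u_{x_i}\le\log q_{z_{i+1}}(x_{i+1})+u_{x_{i+1}} .$$
Summing over $i$ gives (1), so these models are guess-safe. They realize every family $(q_z)$. Hence, on finite spaces, no distribution of $(X,Z)$ can by itself establish that guessing is biased.

## 6 Conclusions

Guessing the context can cause bias only if some individuals are misread in every context. Log-concave additive noise prevents this. Among group models, only likelihoods of that form stay safe when further additive log-concave fields are added.

Our results concern exact invariance at the population level, with the context independent of the noise. We have not classified the models that are guess-safe in isolation, and the second field in Theorem 3 cannot simply be dropped. For example, let the context flip a biased bit. This model violates (1), but it is guess-safe because both individuals have the same two counterfactuals.

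## References

- J. M. Borwein and O. Giladi. Convex analysis in groups and semigroups: a sampler. arXiv:1510.04480, 2015.
- H. Dance and B. Bloem-Reddy. Counterfactual cocycles: a framework for robust and coherent counterfactual transports. arXiv:2405.13844, 2024.
- A. Feder et al. Data augmentations for improved (large) language model generalization. arXiv:2310.12803, 2023.
- N. Joshi and H. He. An investigation of the (in)effectiveness of counterfactually augmented data. arXiv:2107.00753, 2021.
- D. Kaushik, E. Hovy and Z. C. Lipton. Learning the difference that makes a difference with counterfactually-augmented data. ICLR, 2020.
- E. L. Lehmann and J. P. Romano. *Testing Statistical Hypotheses*, 3rd edition. Springer, 2005.
- S. C. Mouli, Y. Zhou and B. Ribeiro. Bias challenges in counterfactual data augmentation. arXiv:2209.05104, 2022.
- M. Oberst and D. Sontag. Counterfactual off-policy evaluation with Gumbel-max structural causal models. ICML, 2019.
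- D. H. J. Polymath. Homogeneous length functions on groups. arXiv:1801.03908, 2018.
- A. G. Reddy et al. On counterfactual data augmentation under confounding. arXiv:2305.18183, 2023.
- J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics* 16, 1987.
- R. T. Rockafellar. Characterization of the subdifferentials of convex functions. *Pacific Journal of Mathematics* 17, 1966.
- V. Veitch, A. D'Amour, S. Yadlowsky and J. Eisenstein. Counterfactual invariance to spurious correlations: why and how to pass stress tests. arXiv:2106.00545, 2021.
- Z. Wang and V. Veitch. The causal structure of domain invariant supervised representation learning. arXiv:2208.06987, 2022.

## A Appendix

### A.1 Proof of Lemma 1

Write $\pi_z(x)=P(Z=z\mid X=x)$. We use only that $\pi_{\hat z(X)}(X)>0$ almost surely.

For bounded $\Theta$, put $\theta_z(x)=\mathbb E[\Theta(X,U)\mid X=x,Z=z]$. Then
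$$\mathbb E\,\Theta(X,\hat U)=\sum_{z\in S}\mathbb E\big[\mathbf 1\{\hat z(X)=z\}\,\theta_z(X)\big]=\mathbb E\left[\Theta(X,U)\,\frac{\mathbf 1\{\hat z(X)=Z\}}{\pi_Z(X)}\right].$$

Let $\Theta(x,u)$ indicate that $\Gamma(x)\ne\Gamma(f_{z'}(u))$ for some $z'\in S$. For each $z\in S$ we have $\Theta(f_z(u),u)=\chi(u)$, where $\chi(u)$ indicates that $\Gamma$ is nonconstant on the counterfactuals of $u$. Hence
$$\mathbb E\,\Theta(X,\hat U)=\int\chi(u)\sum_{z:\ \hat z(f_z(u))=z}\frac{p(z)}{\pi_z(f_z(u))}\ d\mu(u).$$
The left side vanishes exactly when $\Gamma$ is Guess-CDA-invariant. The sum on the right is positive exactly when $u$ is recognized. ∎

### A.2 Proof of Theorem 1

**Lemma 3.** *(i) If (1) holds for all cycles of distinct contexts in $S$, then almost every individual is recognized, and the prior is safe.*

*(ii) If (1) fails for distinct $z_1,\dots,z_n$, then there are a prior supported on these contexts and a set $E$ with $\mu(E)>0$ such that*
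$$p(z_{i+1})\,q_{z_{i+1}}(f_{z_i}(u))>p(z_i)\,q_{z_i}(f_{z_i}(u))\qquad\text{for all }u\in E\text{ and all }i.\tag{3}$$
*In particular, every individual in $E$ is erased.*

*Proof.* (i) Discard a null set so that (1) holds for the finitely many cycles in $S$. If $u$ is erased, the map $z\mapsto\hat z(f_z(u))$ has a cycle $z_1,\dots,z_n$ with $n\ge2$. Along this cycle, (3) holds with $\ge$ in place of $>$. Multiplying these inequalities and comparing with (1) shows that all are equalities. Then $z_{i+1}$ precedes $z_i$ in the tie-breaking order for every $i$, which is impossible. Safety follows from Lemma 1.

(ii) At an individual $u$ violating (1), the ratios $r_i=q_{z_{i+1}}(f_{z_i}(u))/q_{z_i}(f_{z_i}(u))$ are positive and have product $\theta^n$ with $\theta>1$. The recursion $w_1=1$, $w_{i+1}=\theta w_i/r_i$ returns to $w_{n+1}=1$, and it gives $w_{i+1}r_i>w_i$. So a prior proportional to $w$ satisfies (3) at $u$, and so does a nearby rational prior. There are countably many rational priors. One of them therefore works on a set of positive measure. ∎

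**(a)** The first claim follows from Lemma 3(i). For a concatenation, both sides of (1) are products of the corresponding sides for the two fields.

**(b)** Take $z_1,\dots,z_n$, $p$ and $E$ from Lemma 3(ii), and write $f_i=f_{z_i}$.

*The second field.* Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$. Put
$$b_i=e_i-e_{i+1},\qquad D=\{0,b_1,\dots,b_n\},\qquad\Delta=\operatorname{conv}(b_1,\dots,b_n).$$
The $i$-th coordinate of a convex combination $\sum_j\lambda_jb_j$ is $\lambda_i-\lambda_{i-1}$. A nonzero integer point of $\Delta$ has a positive coordinate, which forces some $\lambda_i=1$. Hence $\Delta\cap\mathbb Z^n=D$.

Choose $0<\delta<1/2$ with $2\delta<\operatorname{dist}(\Delta,\mathbb Z^n\setminus D)$. Let $B$ be the open ball of radius $\delta$ about $0$, and let $K=\Delta+B$. For $\xi\in B$ and $s\in\mathbb Z^n$,
$$\xi+s\in K\iff s\in D.\tag{4}$$
Let $M'$ be the additive model with noise uniform on $K$. In $M\otimes M'$, give the context $(z_i,e_i)$ probability $p(z_i)$, and call it context $i$.

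*Erased individuals.* In context $i$, an individual $(u,\xi)\in E\times B$ has second field $\xi+e_i$. This value has the same positive density under contexts $i$ and $i+1$, because $\xi$ and $\xi+b_i$ both lie in $K$. By (3), context $i+1$ has strictly larger posterior probability. So all of $E\times B$ is erased.

*The representation.* Put $E'=f_2^{-1}(f_1(E))$ and
$$T=E'\times(B+b_1),\qquad A=\bigcup_{l=1}^n f_l(E')\times(B+b_1+e_l).$$
Every counterfactual of an individual in $T$ lies in $A$.

Suppose an individual $(v,y)$ with $y\in K$ has its context-$k$ input in the $l$-th set of this union. Then $y=\xi+s$ with $\xi\in B$ and $s=b_1+e_l-e_k$. By (4), $s\in D$.

- If $l\ne2$, the second coordinate of $s$ is negative. This forces $s=b_1$ and $k=l$.
- If $l=2$, then $s=e_1-e_k$. This forces $k\in\{1,2\}$.

If $k=l$, injectivity of $f_l$ gives $(v,y)\in T$. In the remaining case $(k,l)=(1,2)$, we have $f_1(v)\in f_1(E)$ and $s=0$, so $(v,y)\in E\times B$.

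Thus $\Gamma=\mathbf 1_A$ is constant on the counterfactuals of every individual outside $E\times B$. By Lemma 1, it is Guess-CDA-invariant.

An individual in $E\times B$ has its context-$1$ input in $A$. Its context-$2$ input is outside $A$ by the case analysis above, since $B$ and $B+b_1$ are disjoint. The set $E\times B$ has positive measure, so $\Gamma$ is not counterfactual-invariant. ∎

### A.3 Proof of Theorem 2

**Lemma 4.** *Suppose a model has two contexts with mechanisms $u\mapsto u$ and $u\mapsto h(u)$, and that almost no point is periodic under $h$. If (1) fails for this pair, then some prior on the pair is unsafe.*

*Proof.* Take $p$ and $E$ from Lemma 3(ii), and a measurable injection $\iota:\mathcal X\to(0,1)$. Set $\Gamma(x)=\iota(h^j(x))$, where $j\ge0$ is least with $h^j(x)\in E$. Set $\Gamma(x)=0$ if there is no such $j$.

For $u\notin E$ we have $\Gamma(h(u))=\Gamma(u)$. By Lemma 1, $\Gamma$ is Guess-CDA-invariant.

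For nonperiodic $u\in E$ we have $\Gamma(u)=\iota(u)$, while $\Gamma(h(u))$ is either $0$ or $\iota(h^j(u))$ with $j\ge1$. These values differ, so $\Gamma$ is not counterfactual-invariant. ∎

In an additive model, $q_z(x)=\rho(x-z)$. So (1) reads
$$\prod_{i=1}^n\rho(u+z_i-z_{i+1})\le\rho(u)^n .$$
The arguments on the left average to $u$. The inequality therefore holds when $\rho$ is log-concave.

If $\rho$ is not log-concave, continuity gives $u$ and $a\ne0$ with $\rho(u-a)\rho(u+a)>\rho(u)^2>0$. This inequality persists near $u$. So (1) fails for the contexts $0$ and $a$, and Lemma 4 applies.

On $\mathbb Z$, log-concavity means $\rho(u-1)\rho(u+1)\le\rho(u)^2$ for all $u$. If this holds, the linear interpolation of $\log\rho$ is concave and the first argument applies. If it fails, Lemma 4 applies with $h(u)=u+1$. ∎

### A.4 Proof of Lemma 2

The set
$$N=\{c\in G:\ F(sct)=F(st)\text{ for all }s,t\in G\}$$
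is a normal subgroup. The function $F$ descends to $G/N$. It satisfies (2) there, because conjugate elements of $G/N$ have conjugate lifts. We may therefore assume that $N$ is trivial, and we must prove that $G$ is abelian.

Call a sequence $(x_n)$ a *line* if its steps $x_n^{-1}x_{n+1}$ are all conjugate to one another. By (2), $F$ is convex along every line. If $(x_n)$ is a line, then so is $(sx_nt)$ for all $s,t$. For any $a$ and $w$, the sequence $(w^naw^{-n})_{n\in\mathbb Z}$ is a line, since its steps are $w^n(a^{-1}waw^{-1})w^{-n}$.

**Claim.** *Let $(x_n)_{n\in\mathbb Z}$ be a line. Suppose there is $y\in G$ such that the three-term sequence $(\mathrm{id},x_n,y)$ is a line for every $n$. Then $x_0=x_1$.*

Fix $s$ and $t$. The function $n\mapsto F(sx_nt)$ is convex on $\mathbb Z$. It is bounded above by $\frac12(F(st)+F(syt))$, so it is constant. Hence $F(sx_0t)=F(sx_1t)$ for all $s,t$. This means $x_0^{-1}x_1\in N$, which proves the claim.

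**(a) Conjugate elements commute.** Let $a$ and $a'$ be conjugate. Put $w=aa'$ and $x_n=w^naw^{-n}$. The steps of $(\mathrm{id},x_n,w)$ are $x_n$ and $x_n^{-1}w=w^na'w^{-n}$. Both are conjugate to $a$. The claim gives $a=waw^{-1}$. So $a$ commutes with $w$, and hence with $a'$.

**(b) All elements commute.** Let $a,b\in G$, and put
$$c=a^{-1}(bab^{-1})=(a^{-1}ba)\,b^{-1}.$$
By (a), the first expression commutes with $a$ and the second commutes with $b$. Since $bab^{-1}=ac$, the line $x_n=b^nab^{-n}$ satisfies $x_n=ac^n$. Therefore $x_nx_{-n}=a^2$.

The steps of $(\mathrm{id},x_n,a^2)$ are thus $x_n$ and $x_{-n}$, both conjugate to $a$. The claim gives $a=bab^{-1}$. ∎

### A.5 Proof of Theorem 3

Conditions 1 and 2 are equivalent by Theorems 1 and 2.

For each $g,h\in G$, the chain rule for densities gives
$$L_x(gh)=L_x(g)+L_{g^{-1}x}(h)\qquad\text{for almost every }x.\tag{5}$$
Taking $x=gu$ shows that $q_{g'}(gu)/q_g(gu)=\exp L_u(g^{-1}g')$. So cyclic stability is equivalent to the following statement:
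$$h_1\cdots h_n=\mathrm{id}\quad\Longrightarrow\quad\sum_{i=1}^nL_u(h_i)\le0\ \text{ for almost every }u.\tag{6}$$

**3 implies 2.** Apply condition 3 to the subgroup generated by $h_1,\dots,h_n$. We have $\sum_i\alpha(h_i)=0$ and $\psi_u(0)=L_u(\mathrm{id})=0$. Jensen's inequality gives (6).

**2 implies 3.** Let $H$ be finitely generated. It is countable and preserves null sets. So for almost every $x$, (5) holds for all $g,h\in H$, and (6) holds for all relations in $H$ at all points $u=g^{-1}x$ with $g\in H$.

Fix such an $x$ and put $F=-L_x$ on $H$. Then
$$nF(g)\le\sum_{i=1}^nF(gh_i)\qquad\text{whenever }h_1\cdots h_n=\mathrm{id}.\tag{7}$$

Let $h'=khk^{-1}$. For every $m\ge1$ we have $h^m\,k^{-1}\,(h'^{-1})^m\,k=\mathrm{id}$. So (7) gives
$$(2m+2)F(g)\le mF(gh)+mF(gh'^{-1})+F(gk^{-1})+F(gk).$$
Dividing by $m$ and letting $m\to\infty$ yields (2). This use of high powers follows Polymath [2018].

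By Lemma 2, $F$ factors through $H/[H,H]$. If $t$ has finite order in this quotient, then $j\mapsto F(gt^j)$ is convex and periodic, hence constant. Thus $F=\varphi\circ\alpha$, where $\alpha:H\to\mathbb Z^r$ is the projection onto the abelianization modulo torsion. The map $\alpha$ does not depend on $x$.

It remains to extend $\varphi$ to a convex function. Let $a_1,\dots,a_n\in\mathbb Z^r$ have average $a\in\mathbb Z^r$. For $i<n$, lift $a_i-a$ to $h_i\in H$. The element $h_n=(h_1\cdots h_{n-1})^{-1}$ then lifts $a_n-a$. By (7),
$$n\varphi(a)\le\sum_{i=1}^n\varphi(a_i).\tag{8}$$

For $y\in\mathbb R^r$, let $\bar\varphi(y)$ be the infimum of $\sum_i\lambda_i\varphi(a_i)$ over all finite convex combinations $\sum_i\lambda_ia_i=y$ of lattice points. This function is convex and nowhere $+\infty$.

Suppose $y$ is a lattice point and the $a_i$ are fixed. The feasible $\lambda$ form a rational polytope, so the minimum is attained at a rational $\lambda$. Clearing denominators and applying (8) gives $\bar\varphi(y)=\varphi(y)$.

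Finally, $2\bar\varphi(0)\le\bar\varphi(y)+\bar\varphi(-y)$ shows that $\bar\varphi$ is nowhere $-\infty$. Take $\psi_x=-\bar\varphi$.

The last assertion of the theorem follows from $\alpha(gh)=\alpha(hg)$. ∎

### A.6 Proof of Proposition 4

**(a)** Let $\rho$ be the density of $U$, and suppose the model is guess-safe. Let $h$ be an edit whose periodic points form a null set. By Lemma 4, (1) holds for the pair $(\mathrm{id},h)$. The constant Jacobians cancel, so by continuity
$$\rho(h^{-1}u)\,\rho(hu)\le\rho(u)^2\qquad\text{for all }u.$$
Thus $j\mapsto\log\rho(h^ju)$ is concave.

For contrast and brightness, take $hu=c+2(u-c)$. The concave sequence has the finite limit $\log\rho(c)$ as $j\to-\infty$, so it is nonincreasing. Hence $\rho(u)\le\rho(c)$ for all $u$ and $c$. Then $\rho$ is constant, which is impossible.

For rigid motions, let $h$ be a rotation through an irrational multiple of $\pi$ about an affine subspace of codimension two. The concave sequence is bounded, hence constant. So $\rho$ is invariant under all such rotations. Two opposite rotations about parallel axes compose to a translation, and every translation arises in this way. Again $\rho$ is constant.

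**(b)** Let $m=2000$. We choose an antisymmetric $m\times m$ matrix $\omega$ with off-diagonal entries in $\{\pm1,\pm2\}$ and the following property. For any distinct $i,j,l$, every triple in $\{\pm1,\pm2\}^3$ equals $(\omega_{ki},\omega_{kj},\omega_{kl})$ for some fourth index $k$. Such a matrix exists, since a uniformly random choice fails with probability at most $64m^3(63/64)^{m-3}<1$.

Let $U$ be standard Gaussian on $\mathbb R^m\times\mathbb R$, and define the volume-preserving maps
$$f_i(v,t)=\big(v+3e_i,\ t+3(\omega v)_i\big),\qquad i=1,\dots,m.$$
Then
$$f_j^{-1}f_i(v,t)=\big(v+3(e_i-e_j),\ t+3(\omega v)_i-3(\omega v)_j+9\omega_{ij}\big).$$
The points $f_j^{-1}f_i(u)$ and $f_i^{-1}f_j(u)$ average to $u$. By log-concavity of the Gaussian density, (1) holds for every pair of contexts. By Lemma 3(i), every prior on two contexts is safe.

Under the uniform prior, the machine chooses $k$ to minimize $|f_k^{-1}(x)|$. For $i\ne j$, put
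$$u_{ij}=f_j^{-1}f_i(0)=\big(3(e_i-e_j),\,9\omega_{ij}\big),\qquad\text{so that }|u_{ij}|^2\ge99 .$$
The point $f_k^{-1}f_l(u_{ij})$ has first component $3(e_i-e_j+e_l-e_k)$ and last coordinate
$$9\,(\omega_{ij}+\omega_{li}-\omega_{lj}-\omega_{ki}+\omega_{kj}+\omega_{lk}).$$
For every $l$, some $k$ makes this coordinate zero:

- If $l=j$, take $k=i$.
- If $l=i$, take $k$ with $\omega_{ki}=1$ and $\omega_{kj}=2$.
- Otherwise, take $k$ with $(\omega_{ki},\omega_{kj},\omega_{kl})=(\omega_{li},\omega_{lj},\omega_{ij})$.

In each case $|f_k^{-1}f_l(u_{ij})|^2\le54<99$, so $u_{ij}$ is erased. By continuity, there is a small open ball $B$ about $0$ such that all individuals in $f_j^{-1}f_i(B)$ are erased whenever $i\ne j$.

Put $A=\bigcup_if_i(B)$. An individual with a counterfactual in $A$ lies in some $f_j^{-1}f_i(B)$. Either it is erased, or it lies in $B$ and all its counterfactuals are in $A$. By Lemma 1, $\mathbf 1_A$ is Guess-CDA-invariant.

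Now $f_j(u_{ij})=f_i(0)\in A$. On the other hand, $f_i(u_{ij})$ has first component $3(2e_i-e_j)$, so it lies outside the closure of $A$ when $B$ is small. Both facts persist near $u_{ij}$. Hence $\mathbf 1_A$ is not counterfactual-invariant.

**(c)** Let the Heisenberg group $\mathbb R^2\times\mathbb R$, with product
$$(a,c)(v,t)=\big(a+v,\ c+t+\tfrac12\det(a,v)\big),$$
act on itself by left multiplication. This action preserves Lebesgue measure. Give $U$ a density proportional to $e^{-V}$, where $V(v,t)=|v|^2+\frac4n|t|$.

Consider a cycle $g_1,\dots,g_k$ with $k\le n$, and write $g_{i+1}^{-1}g_i=(a_i,c_i)$. The product of these elements in reverse order is the identity. Hence $\sum_ia_i=0$ and
$$\Big|\sum_ic_i\Big|\le\frac12\sum_{i<j}|a_i||a_j|\le\frac{k-1}4\sum_i|a_i|^2 .$$
Expanding the squares and using the triangle inequality, we obtain for every $u$
$$\sum_{i=1}^kV\big((a_i,c_i)\,u\big)-kV(u)\ \ge\ \sum_i|a_i|^2-\frac4n\Big|\sum_ic_i\Big|\ \ge\ 0 .$$
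This is (1).

However, the commutator $(0,1)$ translates the last coordinate, so it changes the law of $U$. Condition 3 of Theorem 3 fails, and the model is not cyclically stable. ∎
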